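# One effect size gives the first-order optimal sample size in generalized linear models with regular links and arbitrary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size formulas for generalized linear models (GLMs) divide a required non-centrality $\nu$ by an effect size. They can be wrong by an unbounded factor as the covariate distribution and coefficients vary. We define an effect size $f_*^2$ for which the error is controlled uniformly.

We consider a correctly specified GLM with known dispersion, simple random sampling, $p$ predictors and $k$ adjustors, and tests that hold their level under every covariate distribution. Suppose $f_*^2\le1$. No such test reaches the target power unless $nf_*^2\ge(1-\epsilon)\nu-C$. If the link is regular, a single test reaches it whenever $nf_*^2\ge(1+\epsilon)\nu+C(p+k)$. The constant $C$ depends only on $\epsilon$, a regularity constant of the link, and the ratio of the logarithms of the two error rates. No condition is placed on the covariates or on the size of the coefficients. Thus $\nu/f_*^2$ is the optimal sample size, with leading constant one, as both error rates shrink with that ratio fixed and $p+k=o(\nu)$.

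The term $p+k$ cannot be reduced in order. All canonical links and the usual binomial, Poisson and Gamma links are regular. For binary or normal outcomes, links onto the real line and $p\ge2$, regularity is also necessary.

## 1 Introduction

An investigator planning a regression study would like to state one number, the size of the effect, and learn how many subjects to recruit. The predictor might be a rare exposure. The adjustors might be continuous, skewed and strongly prognostic. Ideally the effect size would absorb all of these features, as partial $R^2$ does for normal linear regression (Gatsonis and Sampson, 1989).

Most power and sample size (PSS) methods for GLMs instead work from a full description of the study (Whittemore, 1981; Self and Mauritsen, 1988; Lyles et al., 2007). Cochran, Yuan and Rathouz (2025) asked for a general effect size and proposed two, later extended to quasi-likelihood models (Yuan et al., 2026). Both approximate the Wald effect size $f^2$ when the covariate distribution is fixed and the coefficients shrink. But $f^2$ is itself a local approximation. This leaves open whether any effect size gives the required sample size uniformly over studies.

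Large deviation theory gives exact error exponents for fixed distributions (Chernoff, 1952; Hoeffding, 1965; Blahut, 1974), including certain composite hypotheses (Tomamichel and Hayashi, 2018). Such limits do not say how small the error rates must be for a given covariate distribution. Pensia et al. (2024) give uniform results, up to constant factors, for two simple hypotheses.

The closest uniform results for GLMs carry a logarithm of the sample size. With $d$ coefficients, the Hellinger bounds of Baraud and Chen (2020) have a term of order $d\log(n/d)$ and large leading constants. Chardon et al. (2026) show that the worst-case $1-\alpha$ quantile of the logistic log likelihood ratio has order $d\log(en/d)+\log(1/\alpha)$ when $d\ge3$. A calculation based on either result requires a non-centrality that diverges as the effect shrinks.

In this paper we define an effect size $f_*^2$ and prove upper and lower bounds on the sample size with the same leading constant. For regular links and $f_*^2\le1$, they hold under every joint distribution of predictors and adjustors, with remainders that do not involve $n$. We show that the dependence on dimension has the right order. For binary and normal outcomes with links onto the real line, we identify exactly which links permit such a result.

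The leading constant is attained as the error rates become small. At fixed error rates and dimensions, the bounds determine the sample size up to a constant factor. The test we use is a censored likelihood ratio test, not the Wald test.

## 2 A new measure of effect size

### 2.1 Motivation and intuition

The Wald effect size averages a squared contrast between the full model and a model with adjustors only. A few units with very large contrasts can dominate this average. Yet such units help only if they are sampled.

A study can therefore fail through unlucky outcomes or through unlucky covariates. We account for both by averaging on the scale of error probabilities and taking the logarithm afterwards. A parameter $\rho$ sets the rate of exchange between the two types of error.

### 2.2 Definition and interpretation

Let $X\in\mathbb R^p$ be the predictors and $Z\in\mathbb R^k$ the adjustors, including an intercept. Put $U=(Z,X)$, $\xi=(\lambda,\beta)$ and $d=p+k$. Given $U$, the outcome has density
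$$p_\eta(y)=\exp\{y\theta(\eta)-b(\theta(\eta))\},\qquad \eta=U^\top\xi,$$
with respect to a fixed non-degenerate measure. The link determines $\theta(\cdot)$, a continuous strictly monotone map from an open interval $J$ into the interior of the natural parameter space.

A *configuration* consists of $\xi$ and any distribution $G$ of $U$ under which $\eta\in J$ almost surely. It is *null* if $\beta=0$. We observe $n$ independent copies of $(U,Y)$.

Fix a level $\alpha$ and a target power $q_*=1-\gamma$, with $0<\alpha<q_*<1$. Set
$$\ell_0=\log(1/\alpha),\qquad \ell_1=\log(1/\gamma),\qquad r=\ell_0/\ell_1 .$$
For $0<a<1$ and $\theta_j=\theta(\eta_j)$, define
$$A_a(\eta_1,\eta_0)=\int p_{\eta_1}^ap_{\eta_0}^{1-a}=\exp\{b(a\theta_1+(1-a)\theta_0)-ab(\theta_1)-(1-a)b(\theta_0)\}.\tag{1}$$
Put $A_a=0$ if $\eta_0\notin J$. The squared Hellinger distance is $h=1-A_{1/2}$.

Whenever $a$ and $\rho>0$ appear together, $a=1/(1+\rho)$. Let
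$$B_\rho=A_a^{1+\rho},\qquad \Lambda(\rho,\kappa)=-\log E\big[B_\rho(\eta,Z^\top\kappa)\big].$$
This has the form of Gallager's (1965) function. Our effect size is
$$f_*^2:=2(1+\sqrt r)^2D,\qquad D:=\inf_{\kappa\in\mathbb R^k}\ \sup_{\rho>0}\ \frac{\Lambda(\rho,\kappa)}{1+r\rho}.\tag{2}$$

It measures the distance to the nearest model without the predictors. Indeed, with $H=\inf_\kappa E[h(\eta,Z^\top\kappa)]$, Supplementary Text B gives
$$\frac{-\log(1-H)}{1+r}\le D\le-2\max(1,1/r)\log(1-H).\tag{3}$$

## 3 Power and sample size

### 3.1 A review of the usual calculation

The usual formula is $n=\nu_*/f^2$. Here $\nu_*$ is the non-centrality at which a level-$\alpha$ $\chi^2_p$ test has power $q_*$, and
$$f^2=\min_\kappa E[w(\eta-Z^\top\kappa)^2],\qquad w=b''(\theta(\eta))\,\theta'(\eta)^2 .$$
We work with
$$\nu:=2(\sqrt{\ell_0}+\sqrt{\ell_1})^2,\qquad\text{for which}\qquad \nu/f_*^2=\ell_1/D .$$
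The Neyman–Pearson lemma and Gaussian concentration give $z_\alpha+z_\gamma\le\sqrt{\nu_*}\le\sqrt\nu+\sqrt p$, where $z$ denotes an upper normal quantile. Hence $\nu_*/\nu\to1$ when $\alpha,\gamma\to0$ and $p=o(\nu)$.

A test $\varphi$, possibly randomized, is *valid* if its rejection probability is at most $\alpha$ for every $n$ and every null configuration. At a given configuration, let $N_\varphi$ be the least sample size from which its power stays at least $q_*$. Let $N_*$ be the least $n$ at which some valid test has power $q_*$. That test may be tailored to the configuration.

### 3.2 Proposed calculation and test

We propose $n=\nu/f_*^2$. The test that justifies this formula uses Huber's (1965) idea of censoring the likelihood ratio.

Let $\psi(y;\eta_1,\eta_0)$ be $\log\{p_{\eta_1}(y)/p_{\eta_0}(y)\}$ censored to $[-M,M]$, and let $m_a(\eta_1,\eta_0)=E_{\eta_0}[e^{a\psi}]$. For a small $\tau>0$, define
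$$S_a(\xi_1,\xi_0)=\sum_{i=1}^n\{a\psi-\log m_a-\tau h\},$$
with the $i$th term evaluated at $y=Y_i$, $\eta_1=U_i^\top\xi_1$ and $\eta_0=U_i^\top\xi_0$. For a finite grid $\mathcal R$, reject for large values of
$$T=\inf_\kappa\ \sup_{\xi_1}\ \max_{\rho\in\mathcal R}\ S_a\big(\xi_1,(\kappa,0)\big).\tag{4}$$
The coefficients range over values that keep all $n$ linear predictors in $J$. Supplementary Text C.4 specifies the tuning constants and critical value, none of which depends on $n$ or the configuration. The uncensored tilt also appears, for two simple hypotheses, in Forré (2026).

### 3.3 Connection to linear regression and the Wald effect size

In linear regression,
$$B_\rho=\exp\Big\{-\frac{\rho}{1+\rho}\,\frac{(\eta_1-\eta_0)^2}{2\sigma^2}\Big\},\qquad \sup_{\rho>0}\frac{\rho}{(1+\rho)(1+r\rho)}=\frac1{(1+\sqrt r)^2}.\tag{5}$$
Exchanging the logarithm and expectation in $\Lambda$ would turn $f_*^2$ into the classical partial $f^2$. The two measures also agree locally in other GLMs.

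**Proposition 1.** *Fix $G$ with bounded support and $E[UU^\top]$ nonsingular. Fix $\lambda$ with $Z^\top\lambda$ in a compact subset of $J$. If $\theta'$ is continuous and nonzero, then $f_*^2/f^2\to1$ as $\beta\to0$.*

## 4 Approximation error

### 4.1 Matching bounds for every covariate distribution

The lower bound needs no further condition on the link.

**Theorem 1.** *Consider any valid test and any configuration.*

*(a) The power is at most $\alpha+\sqrt{nf_*^2/2}$.*

*(b) For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,r)$ such that, if $f_*^2\le1$ and the power is at least $q_*$, then*
$$nf_*^2\ge(1-\epsilon)\nu-C .$$

For the upper bound, steps of comparable length on the scale of $\eta$ must have comparable effects on the likelihood, in either direction. We call a link *regular* if it satisfies the following condition.

**Assumption 1.** There is $L\ge2$ with the following property. To each $\eta\in J$ and unordered pair of outcomes $\{y,\tilde y\}$ one can measurably assign a continuous nondecreasing function $\Phi:[0,\infty)\to[0,1]$, with $\Phi(0)=0$ and $\Phi(2t)\le L\Phi(t)$, such that for all $\tilde\eta\in J$,
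$$\min\big\{1,(y-\tilde y)^2(\theta(\tilde\eta)-\theta(\eta))^2\big\}\le\Phi(|\tilde\eta-\eta|),\qquad E_\eta\big[\Phi(|\tilde\eta-\eta|)\big]\le L\,h(\eta,\tilde\eta).$$
The expectation is over two independent outcomes from $p_\eta$.

The assumption involves only the outcome family and the link. Section 5.2 lists models that satisfy it.

**Theorem 2.** *Under Assumption 1, for each $\epsilon\in(0,1)$ there are $C=C(\epsilon,r,L)$ and a valid test of the form (4) with the following property. At every configuration with $f_*^2\le1$, its power is at least $q_*$ whenever*
$$nf_*^2\ge(1+\epsilon)\nu+C(p+k).$$

The covariates need not have any moments, the adjustors may be arbitrarily strong, and the maximum likelihood estimate need not exist. Combining the theorems and letting $\epsilon\to0$ gives the usual formula with a new denominator.

**Corollary 1.** *Under Assumption 1, let $\alpha,\gamma\to0$ with $r$ fixed and $p+k=o(\log(1/\alpha))$. Uniformly over configurations with $0<f_*^2\le1$,*
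$$N_*=(1+o(1))\,\nu_*/f_*^2 .$$

In particular, $f_*^2=\lim\nu_*/N_*$ at each such configuration. No different effect size can satisfy the corollary.

### 4.2 The role of dimension

In normal theory the required non-centrality grows like $\sqrt p$ and does not involve $k$. Uniformity over covariate distributions costs more.

**Theorem 3.** *In logistic regression, fix $\alpha<q_*$. There is $c>0$ such that, for all $p,k\ge1$ and every valid test $\varphi$, there are configurations with arbitrarily small $f_*^2>0$ and $N_\varphi f_*^2\ge c(p+k)$.*

### 4.3 The role of the link

Write $\Delta(\eta,t)=\min\{1,|\theta(\eta+t)-\theta(\eta)|\}$.

**Theorem 4.** *Let the outcome be Bernoulli, or normal with unit variance, and let $J=\mathbb R$. Fix $p\ge2$, $k\ge1$ and $\alpha<q_*$. The following are equivalent.*

1. *For some $L_1$, $\Delta(\eta,t)\le L_1\Delta(\eta,-t)$ for all real $\eta$ and $t$.*
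2. *Assumption 1 holds.*
3. *Some valid test has $N_\varphi f_*^2$ bounded over all configurations with $0<f_*^2\le1$.*

Proofs of the four theorems are in Supplementary Text C.

## 5 Examples

### 5.1 Logistic regression with a rare exposure

Take $Z=1$ and a binary $X$ with $P(X=1)=\varpi\to0$. Let the risk be $1/2$ among the exposed and $\varpi$ among the unexposed. By (3), $f_*^2\asymp\varpi$.

Write $f_\phi^2$ and $f_R^2$ for the two approximations of Cochran et al. (2025). The total weights of the two groups are asymptotic to $\varpi/4$ and $\varpi$, so their adjustor-only mean $\mu_z$ is asymptotic to $\varpi^{4/5}$. Substitution gives
$$f^2\sim\tfrac15\varpi\log^2\varpi,\qquad f_R^2\sim\varpi^{3/5},\qquad f_\phi^2\sim\tfrac32\varpi^2\log^2\varpi .$$
If the study is sized with $f^2$ or $f_R^2$, Theorem 1(a) shows that every valid test has power at most $\alpha+o(1)$. If it is sized with $f_\phi^2$, Theorem 2 shows that it is too large by an unbounded factor.

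### 5.2 Regular and irregular links

Supplementary Text A verifies Assumption 1 for these models.

| Distribution | Links |
|---|---|
| Any | canonical |
| Bernoulli | probit, complementary log-log, identity, log |
| Poisson | identity, square root, inverse |
| Gamma with known shape | log, identity |

The normal model with a log link violates condition 1 of Theorem 4, as one sees by taking $t=-\eta\to\infty$. So does a Bernoulli model with a floor, $\mu=c+(1-c)/(1+e^{-\eta})$ with $0<c<1$.

## 6 Conclusion

For regular links and effects with $f_*^2\le1$, one number gives the optimal sample size to first order, whatever the distribution of predictors and adjustors. It agrees with $f^2$ in the classical local regime.

The result has limitations. The constant $C$ in Theorem 2 is large, so we do not claim numerical accuracy at a 5% level and 80% power. Statistic (4) involves a nonconvex optimization for which we give no efficient algorithm. A value of $f_*^2$ can be specified directly when planning, but it cannot be computed from two moments of the covariates. Unknown dispersion and misspecified models are not covered.

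---

# Supplementary Text

Constants $c$ and $C$ may change from line to line.

## A Regularity for specific GLMs

Let $x=\theta(\tilde\eta)-\theta(\eta)$, $t=|\tilde\eta-\eta|$ and $u=\log(p_{\tilde\eta}/p_\eta)$. We have $u(y)-u(\tilde y)=(y-\tilde y)x$, $\min(1,u^2)\le7(e^{u/2}-1)^2$ and $E_\eta(e^{u/2}-1)^2=2h$. Hence
$$E_\eta\min\{1,(Y-\tilde Y)^2x^2\}\le4E_\eta\min(1,u^2)\le56h.\tag{S1}$$

**Canonical links.** Take $\Phi(t)=\min\{1,(y-\tilde y)^2t^2\}$ and apply (S1).

**Integer outcomes.** Suppose $1/\theta'$ is Lipschitz with constant $c_0\ge1$, and put $s=|\theta'(\eta)|$. Integration gives $|x|\ge c_0^{-1}\log(1+c_0st)$, and $|x|\le2st$ when $c_0st\le1/2$. Thus $\min(1,|x|)\asymp\min(1,st)$.

Since $|y-\tilde y|$ is zero or at least one, $\Phi(t)=\min\{1,C(y-\tilde y)^2s^2t^2\}$ dominates the integrand in (S1) and is at most a constant multiple of it.

For Bernoulli outcomes, $(1/\theta')'$ equals:

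- $1-2\mu$ for the identity link;
- $-\mu$ for the log link;
- $1-\mu-\mu e^{-\eta}$ for the complementary log-log link;
- $1-2\mu+\eta\mu(1-\mu)/\mu'$ for the probit link.

All are bounded, the last by Mills' inequality. For Poisson outcomes with a power link, $1/\theta'$ is linear.

**Gamma outcomes.** Let $\varsigma$ be the shape and $z=\log(\tilde\mu/\mu)$. Then $|x|=\varsigma|1-e^{-z}|/\mu$ and $h=1-\cosh(z/2)^{-\varsigma}\asymp\min(1,z^2)$. For a log or power link, the preceding integration gives $\min(1,|z|)\asymp\min(1,st)$, where $s=|d\log\mu/d\eta|$. Take
$$\Phi(t)=\min\{1,C(1+|y-\tilde y|/\mu)^2s^2t^2\}.$$
It gives the required domination, and its mean is at most a constant times $\min(1,s^2t^2)$.

## B Detailed derivations

**Affinities.** The function $1-A_a$ is nonnegative and concave in $a$, so
$$1-A_a\ge2\min(a,1-a)\,h.\tag{S2}$$
Differentiating (1) in $\theta_0$ shows that $A_a(\eta,t)$ decreases as $t$ moves away from $\eta$ in either direction.

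**Dependence on $\rho$.** For $\eta_0\in J$, $B_\rho$ is the $L^a(p_{\eta_0})$ mean of $p_{\eta_1}/p_{\eta_0}$, and $B_\rho^{1/\rho}$ is the $L^{1-a}(p_{\eta_1})$ mean of its reciprocal. The first therefore decreases in $\rho$ and the second increases. With Jensen's inequality, this gives
$$\Lambda(\rho,\kappa)\text{ is nondecreasing in }\rho,\qquad\Lambda(\rho,\kappa)/\rho\text{ is nonincreasing in }\rho.\tag{S3}$$
Thus the supremum in (2) lies between $\Lambda(1,\kappa)/(1+r)$ and $\max(1,1/r)\Lambda(1,\kappa)$. Since $B_1=(1-h)^2$, we have $(1-Eh)^2\le EB_1\le1-Eh$. This proves (3).

**Censoring.** Let $u=\log(p_{\eta_1}/p_{\eta_0})$ and $M\ge2$. Markov's inequality gives $P_{\eta_0}(u<-M)\le2h/(1-e^{-M/2})^2\le6h$. Consequently
$$m_a(\eta_1,\eta_0)\le A_a(\eta_1,\eta_0)+6e^{-aM}h.\tag{S4}$$

**Proof of Proposition 1.** If $\beta\to0$ and $\kappa\to\lambda$, Taylor's formula in (1) gives, uniformly in $\rho$,
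$$\Lambda(\rho,\kappa)=(1+o(1))\frac{\rho}{2(1+\rho)}E[w(\eta-Z^\top\kappa)^2].$$
By (5), it suffices to show that both infima may be restricted to $\kappa\to\lambda$. This is clear for $f^2$.

For $D$, taking $\kappa=\lambda$ shows $D\to0$. Near-minimizers therefore satisfy $Eh(\eta,Z^\top\kappa)\to0$, and hence $Eh(Z^\top\lambda,Z^\top\kappa)\to0$. The last function increases along rays from $\lambda$ and has a positive minimum on each small sphere around $\lambda$. So $\kappa\to\lambda$. ∎

## C Proof of theorems

### C.1 Proof of Theorem 1

We use a change of measure in the manner of Shannon, Gallager and Berlekamp (1967), tilting the covariates as well as the outcomes. We may assume $D<\infty$. Take $D_1>D$ and $\kappa$ such that $\Lambda:=\Lambda(\rho,\kappa)\le D_1(1+r\rho)$ for all $\rho$.

Let $\eta_0=Z^\top\kappa$ and $dG_\rho=e^\Lambda B_\rho\,dG$. Define three laws for one observation:
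$$P_1=G\otimes p_\eta,\qquad P_0=G_\rho\otimes p_{\eta_0},\qquad Q=G_\rho\otimes\frac{p_\eta^ap_{\eta_0}^{1-a}}{A_a}.$$
The law $P_0$ is null, because $G_\rho$ is carried by $\{\eta_0\in J\}$. Put $W_j=\log(dQ/dP_j)$ and $K_j=E_QW_j\ge0$. Direct calculation gives
$$W_0=a\log(p_\eta/p_{\eta_0})-\log A_a,\qquad W_1+\rho W_0=\Lambda,\qquad K_1+\rho K_0\le D_1(1+r\rho).\tag{S5}$$

For (a), take $\rho=1$. By Pinsker's inequality, the power minus $\alpha$ is at most
$$\sqrt{nK_0/2}+\sqrt{nK_1/2}\le\sqrt{n(1+r)D_1}.$$
Let $D_1\downarrow D$ and use $2(1+r)D\le f_*^2$.

For (b), take $D_1<1$ and $\rho\in[\epsilon,1/\epsilon]$. Both $K_j$ are continuous there. This follows by dominated convergence, since $p_\eta^ap_{\eta_0}^{1-a}|\log(p_\eta/p_{\eta_0})|\le C(p_\eta+p_{\eta_0})$ and $A_a|\log A_a|\le1$.

Choose $\rho$ with $K_0=rK_1$ if possible. Otherwise choose $\rho=\epsilon$ if $K_0<rK_1$ throughout, and $\rho=1/\epsilon$ if $K_0>rK_1$ throughout. In each case (S5) gives
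$$K_0\le(r+\epsilon)D_1,\qquad K_1\le(1+r\epsilon)D_1 .$$

Next, $E_Qe^{-W_0}\le1$ and $E_Qe^{\rho W_0}\le e^\Lambda$. The inequality $\rho e^{-x}+e^{\rho x}-1-\rho\ge\epsilon^2x^2/2$ then gives $E_QW_0^2\le CD_1$. By (S5), both $W_j$ have variance at most $CD_1$.

By Chebyshev's inequality, with $Q^n$-probability at least $1/2$ the sample sum of $W_j$ is at most $nK_j+C\sqrt{nD_1}$ for both $j$. Splitting this event according to the decision of the test yields
$$\tfrac12\le\alpha\,e^{nK_0+C\sqrt{nD_1}}+\gamma\,e^{nK_1+C\sqrt{nD_1}} .$$
One of the terms is at least $1/4$. In either case,
$$\ell_1\le\{1+\epsilon(r+1/r)\}nD_1+C\sqrt{nD_1}+C .$$
Bound $C\sqrt{nD_1}$ by $\epsilon nD_1+C$, let $D_1\downarrow D$, and rescale $\epsilon$. ∎

### C.2 Controlling the outcomes

This subsection proves that maximizing over the coefficients costs a factor $e^{O(d)}$ in Chernoff's bound, for every $n$ and every design.

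**Proposition S1.** *Under Assumption 1, let $M\ge2$ and $\tau\in(0,1]$. There is $K=K(M,\tau,L)$ such that, for any fixed covariates, true coefficients $\xi_0$ and $a\in(0,1)$,*
$$E\exp\Big\{\sup_{\xi_1}S_a(\xi_1,\xi_0)\Big\}\le e^{Kd}.$$

We need three lemmas. The first combines the sampling argument of Clarkson and Shor (1989) with a vertex count like that for Poisson hyperplane cells (Schneider and Weil, 2008).

It uses the following theorem of Lewis (1978). If nonzero vectors $v_j$ span $\mathbb R^d$ and $Q\ge2$, then after an invertible linear map $\sum_j\|v_j\|^{Q-2}v_jv_j^\top=I$.

**Lemma S1.** *Let $v_1,\dots,v_m\in\mathbb R^d$ and $Q\ge2$. Let $e_j$ be independent with $P(e_j\le x)=x^Q$ on $[0,1]$. Call $\{j:|v_j^\top z|>e_j\}$ the hit set of $z\in\mathbb R^d$. The expected number of distinct hit sets of size at most $l$ is at most $\{C_Q(1+l/d)\}^d$.*

**Proof.** Discard zero vectors. The bound increases with $d$, so we may assume that the vectors span $\mathbb R^d$.

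We first count the vertices of $\{z:|v_j^\top z|\le e_j\text{ for all }j\}$. Write $t_j=|v_j^\top z|$ and $\Psi=\sum_jt_j^Q$. For each set $I$ of $d$ independent vectors, change variables from $(\pm e_j)_{j\in I}$ to the point $z$ they determine. The expected number of vertices is
$$\sum_{|I|=d}|\det v_I|\int\prod_{j\in I}Qt_j^{Q-1}1\{t_j\le1\}\prod_{j\notin I}(1-t_j^Q)_+\,dz\ \le\ (eQ)^d\int e^{-\Psi}\sum_{|I|=d}|\det v_I|\prod_{j\in I}t_j^{Q-1}\,dz .$$
By Cauchy–Schwarz and Cauchy–Binet, the last sum is at most
$$\det\Big(\sum_jt_j^{Q-2}v_jv_j^\top\Big)^{1/2}\,(\Psi^d/d!)^{1/2}.$$

The vertex count is invariant under linear maps, so use Lewis's coordinates. There $\sum_j\|v_j\|^Q=d$. Apply $x^{Q-2}\le1+x^Q$ and $x^2\le1+x^Q$ at $x=t_j/\|v_j\|$. It follows that the trace of the displayed matrix and $\|z\|^2$ are both at most $d+\Psi$.

The determinant is therefore at most $(1+\Psi/d)^d\le2^de^{\Psi/2}$. Also $\Psi^d/d!\le2^de^{\Psi/2}$. The expected vertex count is at most
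$$(2eQ)^d\int e^{(d-\|z\|^2)/2}dz\le(23Q)^d .$$
The same bound holds for any subfamily, since one that does not span has no vertices.

Call $z$ a corner if it lies on $d$ hyperplanes $v_j^\top z=\pm e_j$ with independent normals. Almost surely it lies on no others. Retain each index independently with probability $\varpi=d/(d+l)$. A corner with at most $l$ hits is a vertex for the retained family with probability at least $\varpi^d(1-\varpi)^l\ge(\varpi/e)^d$. The expected number of such corners is thus at most $(23eQ/\varpi)^d$.

Finally, let $z_0$ have hit set $O$. The polyhedron
$$\{z:\ |v_j^\top z|\le e_j\ (j\notin O),\quad \operatorname{sign}(v_j^\top z_0)\,v_j^\top z\ge e_j\ (j\in O)\}$$
is nonempty and contains no line, so it has a vertex. This vertex is a corner, and $O$ is its hit set together with some of its $d$ tight indices. Each corner therefore accounts for at most $2^d$ hit sets. ∎

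The second lemma bounds an offset Rademacher average, in the sense of Liang et al. (2015). Its proof localizes Dudley's (1978) sampling argument.

**Lemma S2.** *Let $u_i\in\mathbb R^d$. Let $\Phi_i:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\Phi_i(0)=0$ and $\Phi_i(2t)\le L\Phi_i(t)$. Let $\chi_i$ be defined on an interval containing zero, have at most 18 monotone pieces, and satisfy $\chi_i(t)^2\le\Phi_i(|t|)$. For independent fair signs $\sigma_i$ and $\epsilon\in(0,1]$,*
$$E\sup_z\sum_i\big\{\sigma_i\chi_i(u_i^\top z)-\epsilon\Phi_i(|u_i^\top z|)\big\}\le C(L,\epsilon)\,d .$$

**Proof.** Let $\mathcal T_s$ be the set of vectors $(\chi_i(u_i^\top z))_i$ for which $\sum_i\Phi_i(|u_i^\top z|)\le s$. It contains zero and lies in the ball of radius $\sqrt s$. Suppose $z_1,\dots,z_N$ give elements of $\mathcal T_s$ at mutual distance at least $\delta\sqrt s$, where $0<\delta\le2$.

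Put $R=4\delta^{-2}\log(4N)$. For each $i$, draw Poisson points $\zeta$ on $(0,1)$ at rate $R/s$. The *pattern* of $z$ assigns to each point $(i,\zeta)$ the value $\operatorname{sign}(\chi_i)1\{\chi_i^2>\zeta\}$.

Two values $x,\tilde x\in[-1,1]$ are distinguished on a set of $\zeta$ of length at least $(x-\tilde x)^2/4$. Two of our $N$ points therefore share a pattern with probability at most $e^{-R\delta^2/4}=1/(4N)$.

Let $Q=2\log_2L$. Give each point $(i,\zeta)$ the vector $v=u_i/\sup\{t:\Phi_i(t)\le\zeta\}$, which is zero if the supremum is infinite, and an independent threshold $e_\zeta$ as in Lemma S1. A nonzero pattern value implies a hit. A hit implies $\Phi_i(|u_i^\top z|/e_\zeta)>\zeta$.

Doubling gives $\Phi_i(t/x)\le Lx^{-Q/2}\Phi_i(t)$ for $x\le1$, and $E[e_\zeta^{-Q/2}]=2$. Each $z_j$ thus has at most $2LR$ hits on average. With probability at least $1/4$, it has both a unique pattern and at most $l=4LR$ hits.

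On a given hit set of size at most $l$, the pattern is determined by the signs of at most $54l$ affine functions of $z$. Any $m$ affine functions on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom mj\le\{2e(1+m/d)\}^d$ sign patterns. Applying Lemma S1 conditionally on the Poisson points gives
$$N/4\le\{C(1+R/d)\}^{2d}.$$
Substituting the value of $R$ yields $\log N\le Cd\log(4/\delta)$.

Let $F_s=\sup_{x\in\mathcal T_s}\sum_i\sigma_ix_i$. Dudley's entropy integral gives $EF_s\le C\sqrt{ds}$. Concentration for convex Lipschitz functions gives $P(F_s>EF_s+x)\le e^{-x^2/(8s)}$. For both results, see Boucheron et al. (2013, Chapters 6 and 13).

Take $s_j=2^js_0$ with $s_0=C_1d/\epsilon^2$, where $C_1$ is large enough that $EF_{s_j}\le\epsilon s_j/4$. The expectation in the lemma is at most
$$EF_{s_0}+\sum_{j\ge1}E(F_{s_j}-\epsilon s_j/2)_+\le\epsilon s_0/4+C\sum_{j\ge1}\sqrt{s_j}\,e^{-\epsilon^2s_j/128}\le Cd .\qquad∎$$

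The third lemma converts an exponential moment into an ordinary mean. This is what preserves the leading constant. Vitale (1996) and Augeri (2021) prove related inequalities for Gaussian and binary variables.

**Lemma S3.** *Let $Y_i$ be independent, with independent copies $\tilde Y_i$. Let $z$ range over a finite set. Suppose $|g_i(z,y)|\le B$ and $Ee^{g_i(z,Y_i)}=1$. For any real function $g_0$,*
$$\log E\exp\max_z\Big\{g_0(z)+\sum_ig_i(z,Y_i)\Big\}\le E\max_z\Big\{g_0(z)+e^{3B}\sum_i[g_i(z,Y_i)-g_i(z,\tilde Y_i)]\Big\}.$$

**Proof.** First take one variable. Let $F(y)=\max_z\{g_0(z)+g(z,y)\}$, attained at $z_y$, and set
$$R(y,\tilde y)=F(\tilde y)-g_0(z_y)-g(z_y,\tilde y)\ge0 .$$
Since $F(\tilde y)\le F(y)+2B$, we have $F(\tilde y)-g_0(z_y)\le3B$. The inequality $e^{g+R}\le e^g+Re^{g+R}$ then gives, for every $y$,
$$Ee^{F(\tilde Y)-g_0(z_y)}\le1+e^{3B}ER(y,\tilde Y).$$
Hence $\log Ee^F\le g_0(z_y)+e^{3B}ER(y,\tilde Y)$. Average over $y$. Because $EF(\tilde Y)=EF(Y)$, we have $ER(Y,\tilde Y)=E[g(z_Y,Y)-g(z_Y,\tilde Y)]$. This proves the case $n=1$.

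For general $n$, apply that case to $Y_n$ with the other variables fixed. By convexity of $F\mapsto\log Ee^F$, moving the resulting mean over $(Y_n,\tilde Y_n)$ outside can only increase the bound. Absorb the $n$th difference into $g_0$ and use induction. ∎

**Proof of Proposition S1.** By continuity and monotone convergence, it suffices to treat finite sets of $\xi_1$. Apply Lemma S3 with $g_i=a\psi-\log m_a$, $B=2M$ and $g_0=-\tau\sum_ih_i$.

Regard $\chi_i=a\{\psi(Y_i)-\psi(\tilde Y_i)\}/(2M)$ as a function of $t_i=U_i^\top(\xi_1-\xi_0)$. Let $\Phi_i$ be the function that Assumption 1 assigns to $U_i^\top\xi_0$ and $\{Y_i,\tilde Y_i\}$, evaluated at $|t_i|$. Then $\chi_i^2\le\Phi_i$ and $h_i\ge E\Phi_i/L$.

Each log likelihood ratio is concave in the natural parameter, so it crosses $\pm M$ at most four times. The two ratios together give at most nine intervals. On each interval $\chi_i$ is concave or convex in that parameter, since the difference of the uncensored ratios is affine. Thus $\chi_i$ has at most 18 monotone pieces.

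With $C_0=2Me^{6M}$ and $\epsilon_0=\tau/(2LC_0)$, we obtain
$$\log Ee^{\sup S_a}\le C_0E\sup\sum_i(\chi_i-\epsilon_0\Phi_i)+C_0\epsilon_0E\sup\sum_i(\Phi_i-2E\Phi_i).$$
Exchanging $Y_i$ and $\tilde Y_i$ changes the sign of $\chi_i$ and preserves $\Phi_i$. We may therefore insert signs in the first term and apply Lemma S2 conditionally.

For the second term, introduce independent copies $\tilde\Phi_i$ and write
$$\Phi_i-2\tilde\Phi_i=\tfrac32(\Phi_i-\tilde\Phi_i)-\tfrac12(\Phi_i+\tilde\Phi_i).$$
Jensen's inequality and symmetrization bound its expected supremum by $3E\sup\sum_i(\sigma_i\Phi_i-\Phi_i/3)$. Lemma S2 applies again, because $\Phi_i^2\le\Phi_i$. ∎

### C.3 Controlling the covariates

We must also bound the chance that the sampled covariates make some null model look close to the truth. The next lemma does this with an arbitrarily small loss in the exponent. It handles several criteria at once, because the best $\rho$ depends on $\kappa$. The use of bases is related to the sampling-and-discarding bounds of Campi and Garatti (2011).

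**Lemma S4.** *For $j=1,\dots,m$, let $c_j(U,t)\in[0,B]$ be measurable, continuous in $t$, zero at $t=\eta$, and monotone on each side of $\eta$. Let $x_j\in[0,B]$ and $\bar x=\max_jx_j$. Suppose that for every $\kappa\in\mathbb R^k$ there is $j$ with $Ee^{-c_j(U,Z^\top\kappa)}\le e^{-x_j}$. Put*
$$W=\inf_\kappa\max_j\Big\{\sum_{i=1}^nc_j(U_i,Z_i^\top\kappa)-nx_j\Big\}.$$
*For $\epsilon\in(0,1)$, we have $Ee^{-W}\le\exp(\epsilon n\bar x+Ck)$, where $C=C(\epsilon,m,B)$.*

**Proof.** *Random half-spaces.* Let $\delta=\epsilon/6$. For each $i$ and $j$, draw independent Poisson points on the line with intensity $\delta^{-1}|dc_j(U_i,\cdot)|$. A point $t>\eta_i$ gives the half-space $\{\kappa:Z_i^\top\kappa\le t\}$, and a point $t<\eta_i$ gives $\{\kappa:Z_i^\top\kappa\ge t\}$.

Let $N_j(\kappa)$ count the half-spaces of type $j$ that exclude $\kappa$, and let $N=\sum_jN_j$. Given the covariates, $N_j(\kappa)$ is Poisson with mean $\delta^{-1}\sum_ic_j(U_i,Z_i^\top\kappa)$.

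The intensities are finite and have no atoms. Almost surely, boundary hyperplanes with a common point therefore have independent normals. Call a set $I$ of half-spaces a *basis* if some point $\kappa_I$ lies on all their boundaries and is a strictly positive combination of their inward normals. The empty set is a basis, with $\kappa_\emptyset=0$. Every basis has at most $k$ members.

Every family with nonempty intersection contains exactly one basis $I$ for which $\kappa_I$ lies in that intersection. Indeed, by the Karush–Kuhn–Tucker conditions, $\kappa_I$ must be the point of least norm and $I$ the support of its unique multiplier vector. Retaining each half-space independently with probability $\varpi$ therefore shows
$$\sum_I\varpi^{|I|}(1-\varpi)^{N(\kappa_I)}\le1.\tag{S6}$$

*Reduction to bases.* Let $j(I)$ be the least index supplied by the hypothesis at $\kappa_I$. Put $l=m(2n\bar x+m)/\delta$ and
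$$\Sigma=\sum_I1\{N(\kappa_I)\le l\}\,e^{nx_{j(I)}}(1-\delta)^{N_{j(I)}(\kappa_I)} .$$
Fix the covariates and any $\kappa$ at which the maximum defining $W$ has a value $w_0\le0$. Each $\delta N_j(\kappa)$ has variance at most $\delta n\bar x$. By Chebyshev's inequality, with probability at least $1/2$,
$$\delta N_j(\kappa)\le\sum_ic_j(U_i,Z_i^\top\kappa)+\delta n\bar x+m\quad\text{for all }j .$$
On this event $N(\kappa)\le l$.

Let $I$ be the basis of the family of half-spaces that contain $\kappa$. Then $N_j(\kappa_I)\le N_j(\kappa)$ for every $j$. Since $1-\delta\ge e^{-\delta(1+\delta)}$, on the same event $\Sigma\ge\exp(-w_0-3\delta n\bar x-2m)$. Take the conditional mean, then the supremum over $\kappa$, and then average over the covariates:
$$Ee^{-W}\le1+2e^{3\delta n\bar x+2m}E\Sigma.\tag{S7}$$

*Bounding $E\Sigma$.* Choose $s\in(0,1)$ with $s(1+4m/\delta)=\epsilon/2$, and let $\varpi=s/(2+mB/\delta)$.

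Group the bases by the set $O$ of observations that supply their members, so that $|O|\le k$. Condition on these observations and their Poisson points. This fixes the bases in the group and their points $\kappa_I$, and leaves the law of the other observations unchanged.

For one such basis, write $j=j(I)$ and $N(\kappa_I)=N^O+N'$, where the prime denotes the other observations. Expectations in the next three displays are conditional. The hypothesis gives $E(1-\delta)^{N_j'}\le e^{-(n-k)x_j}$. By Hölder's and Markov's inequalities,
$$E\big[1\{N'\le l\}(1-\delta)^{N_j'}\big]\le\big(e^lEe^{-N'}\big)^se^{-(1-s)(n-k)x_j}.$$
Each other observation contributes a Poisson count whose random mean $\mu$ is at most $mB/\delta$. We have $e^{-(1-1/e)\mu}\le1-\mu/(2+mB/\delta)$. Independence and Jensen's inequality now give
$$\big(Ee^{-N'}\big)^s\le e^{-\varpi EN'}\le E(1-\varpi)^{N'}.$$
Also $1\{N^O\le l\}\le e^{sl}(1-\varpi)^{N^O}$. The conditional mean of the term for $I$ is therefore at most
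$$e^{sn\bar x+kB+2sl}\,E(1-\varpi)^{N(\kappa_I)}.$$
Sum over bases and groups and apply (S6). This gives $E\Sigma\le\varpi^{-k}e^{sn\bar x+kB+2sl}$. Substituting in (S7) proves the lemma. ∎

### C.4 Proof of Theorem 2

*Tuning constants.* Let $\mathcal R$ consist of consecutive integer powers of $1+\epsilon$, from $\rho_-\le\epsilon/r$ to $\rho_+\ge1/(r\epsilon)$. By (S3), restricting the supremum in (2) to $\mathcal R$ loses at most a factor $1+\epsilon$. To see this, round $\rho\le\rho_+$ up to the grid, and replace any larger $\rho$ by $\rho_+$. Set
$$a_0=\min_{\rho\in\mathcal R}\min(a,1-a),\quad \omega=\tfrac\epsilon2e^{-1-r\rho_+},\quad\tau=\tfrac12\omega a_0^2,\quad M=a_0^{-1}\log(6/\tau).$$
With $K$ from Proposition S1, reject when
$$T>t_\alpha:=\ell_0+Kd+\log|\mathcal R| .$$
The summands of $S_a$ are continuous in $\xi_1$, and continuous in $\xi_0$ uniformly over $\xi_1$. Hence $T$ is measurable.

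*Level.* Under a null configuration, take $\kappa=\lambda$ in (4). Proposition S1, Markov's inequality and a union bound over $\mathcal R$ show that the rejection probability is at most $\alpha$, even conditionally on the covariates.

*A deterministic inequality.* Let $\xi$ be the true coefficient vector and $\xi_0=(\kappa,0)$. The function $\psi$ changes sign when its two linear predictors are exchanged, and $\rho a=1-a$. The outcomes therefore cancel from $\rho S_a(\xi,\xi_0)+S_{1-a}(\xi_0,\xi)$. By (S4), both normalizers are at most $A_a+\tau h$. Thus
$$\rho S_a(\xi,\xi_0)+S_{1-a}(\xi_0,\xi)\ge-\sum_i\log\{(A_a+\tau h)e^{\tau h}\}^{1+\rho},$$
with $A_a$ and $h$ evaluated at $(\eta_i,Z_i^\top\kappa)$.

By (S2), $(A_a+\tau h)e^{\tau h}\le A_a+3\tau h\le1$, and
$$(A_a+3\tau h)^{1+\rho}\le B_\rho+3(1+\rho)\tau h\le B_\rho+\omega(1-B_\rho).$$
Define $c_\rho(U,t)=-\log\{\omega+(1-\omega)B_\rho(\eta,t)\}$. We have shown that
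$$\sum_ic_\rho(U_i,Z_i^\top\kappa)\le\rho S_a(\xi,\xi_0)+V,\qquad V:=\max_{\rho\in\mathcal R}\sup_{\xi_1}S_{1-a}(\xi_1,\xi).\tag{S8}$$
Proposition S1 gives $E[e^V\mid U_1,\dots,U_n]\le|\mathcal R|e^{Kd}$.

*Applying Lemma S4.* For every $\kappa$, some $\rho\in\mathcal R$ has $\Lambda(\rho,\kappa)\ge x:=(1+r\rho)D/(1+\epsilon)$. Since $D\le1$, we have $x\le1+r\rho_+$. Therefore
$$Ee^{-c_\rho(U,Z^\top\kappa)}\le e^{-x}\{1+\omega(e^x-1)\}\le e^{-x+\omega xe^x}\le e^{-x/(1+\epsilon)}.$$
This is the hypothesis of Lemma S4, with $D'=D/(1+\epsilon)^2$, $x_\rho=(1+r\rho)D'$ and $B=\log(1/\omega)$.

If $J\ne\mathbb R$, then $c_\rho$ may jump at an endpoint of $J$. In that case apply the lemma to
$$\max\Big\{c_\rho(U,t),\ B\Big(1-s\,\frac{\operatorname{dist}(t,J^c)}{\operatorname{dist}(\eta,J^c)}\Big)\Big\},\qquad s\ge1 .$$
These functions satisfy all its hypotheses and decrease to $c_\rho$ as $s\to\infty$. The conclusion passes to the limit by monotone convergence.

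Using accuracy $\epsilon/(1+r\rho_+)$ in the lemma, we obtain $Ee^{-W}\le\exp(\epsilon nD'+Ck)$.

*Power.* Suppose $rnD'\ge t_\alpha+1$. If the test does not reject, some $\kappa$ has $S_a(\xi,\xi_0)\le t_\alpha+1$ for all $\rho\in\mathcal R$. Then (S8) gives $W\le V-nD'$. Because $W$ depends only on the covariates,
$$P(T\le t_\alpha)\le e^{-nD'}Ee^{V-W}\le\exp\{-(1-\epsilon)nD'+Cd\}.$$
Both $rnD'\ge t_\alpha+1$ and $P(T\le t_\alpha)\le\gamma$ hold once
$$nD\ge\frac{(1+\epsilon)^2}{1-\epsilon}\,\ell_1+Cd .$$
Multiply by $2(1+\sqrt r)^2$ and rescale $\epsilon$. ∎

### C.5 Proof of Theorem 3

For bounded $p+k$, use Theorem 1(a). Otherwise $m=\max(p,k-1)$ is large.

Consider two ways to draw rows $(V_0,V)\in\mathbb R\times\mathbb R^m$. In the *full* scheme they are $N(0,I)$. In the *flat* scheme they are $N(0,I-uu^\top)$, where a uniform unit vector $u$ is drawn once. In the flat scheme $V_0$ is a linear function of $V$, for almost every $u$.

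Both laws of $n'\le m/2$ rows are rotation invariant, so the Gram matrix of the rows is sufficient. It is Wishart, with $m+1$ or $m$ degrees of freedom. The Hellinger affinity of these two laws is
$$\prod_{j=0}^{n'-1}\frac{\Gamma(x_j+1/4)}{\sqrt{\Gamma(x_j)\Gamma(x_j+1/2)}}\ge e^{-Cn'/m},\qquad x_j=\frac{m-j}2,$$
because $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. The total variation distance is therefore at most $C\sqrt{n'/m}$, a bound that is trivial for $n'>m/2$.

Now multiply each of $n$ rows by an independent Bernoulli($\varpi$) variable. By Jensen's inequality the distance is at most $C\sqrt{n\varpi/m}$. Draw $Y$ with log odds $V_0$, and set unused covariates to zero.

- If $m=k-1$, take $Z=(1,V)$ and $X_1=V_0$. The flat scheme is a mixture of null configurations. The full scheme is an alternative with $H\asymp\varpi$, since $V_0$ is independent of $V$ on the nonzero rows.
- If $m=p$, take $X=V$. The full scheme is null, since $Y$ is a fair coin independent of $X$. The flat scheme is a mixture of alternatives. They have $H\asymp\varpi$ whenever $u_0^2\le1/2$, an event of probability at least $1-2/m$.

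In either case take $n=\lfloor cm/\varpi\rfloor$ with $c$ small. A valid test then has power below $q_*$ at some alternative with $H\asymp\varpi$. By (3), $f_*^2\asymp\varpi$ there, and $\varpi$ may be arbitrarily small. ∎

### C.6 Proof of Theorem 4

*1 implies 2.* Condition 1 gives
$$\Delta(\eta,2t)\le\Delta(\eta,t)+\Delta(\eta+t,t)\le(1+L_1)\Delta(\eta,t).$$
Take
$$\Phi(t)=1\{y\ne\tilde y\}\min\Big\{1,(1+|y-\tilde y|)^2\max_\pm\Delta(\eta,\pm t)^2\Big\}.$$
It is doubling and gives the required domination. Its mean at $|\tilde\eta-\eta|$ is at most $CP(Y\ne\tilde Y)\Delta(\eta,\tilde\eta-\eta)^2$. This is at most $Ch$, by (S1) in the Bernoulli case and by $h=1-\exp\{-(\theta(\tilde\eta)-\theta(\eta))^2/8\}$ in the normal case.

*2 implies 3.* This is Theorem 2.

*3 implies 1.* Suppose condition 1 fails. Fix a large integer $m$ and an integer $K\ge2/\{1-\cos(2\pi/m)\}$. We claim that some $\eta_0$ and $t$ satisfy
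$$\Delta(\eta_0,t)>m\,\Delta(\eta_0,-Kt).\tag{S9}$$
If not, take any $\eta$ and $t$, and put $s_j=\min\{1,|\theta(\eta+jt/K)-\theta(\eta-t)|\}$. Monotonicity gives
$$s_{j+1}\le s_j+m\Delta(\eta+jt/K,-t)\le(1+m)s_j.$$
Hence $\Delta(\eta,t)\le s_K\le(1+m)^K\Delta(\eta,-t)$, which is condition 1. This proves the claim. Shrinking $t$ if necessary, we may assume that $x:=|\theta(\eta_0+t)-\theta(\eta_0)|\le1$ in (S9).

Let $I$ be uniform on $\{1,\dots,m\}$ and $(X_1,X_2)=(\cos(2\pi I/m),\sin(2\pi I/m))$. Set all other covariates except the intercept to zero. Under the null let $\eta=\eta_0$. Under alternative $j$ let
$$\eta=\eta_0+t\,\frac{\cos(2\pi(I-j)/m)-\cos(2\pi/m)}{1-\cos(2\pi/m)} .$$
The natural parameter moves by $x$ at $I=j$ and by zero at the two neighbours of $j$. By (S9), it moves by at most $x/m$ elsewhere.

Let $\theta_0=\theta(\eta_0)$ and $v=b''(\theta_0)$. Both families have $|b'''|\le b''\le1$. For shifts $|s|,|\tilde s|\le1$, the squared Hellinger distance from $\theta_0$ to $\theta_0+s$ is therefore of order $vs^2$. The null mean of the product of the two likelihood ratios is
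$$\exp\{b(\theta_0+s+\tilde s)-b(\theta_0+s)-b(\theta_0+\tilde s)+b(\theta_0)\}\le1+Cv|s\tilde s| .$$

The constant predictor $\eta_0$ gives $H\le Cvx^2/m$. The triangle inequality for $\sqrt h$, applied at $j$ and a neighbour, gives $H\ge cvx^2/m$. By (3), each alternative has $f_*^2\asymp vx^2/m$.

Condition 3 thus gives power at least $q_*$ against all $m$ alternatives at $n=\lceil C_1m/(vx^2)\rceil$, with $C_1$ independent of $m$. However, the likelihood ratio of their uniform mixture has null second moment at most
$$\frac1m\Big(1+\frac{Cvx^2}m\Big)^n+\Big(1+\frac{Cvx^2}{m^2}\Big)^n\le\frac{e^{C}}m+e^{C/m}\longrightarrow1 .$$
The average power is then at most $\alpha+o(1)$ as $m\to\infty$, a contradiction. ∎

## References

Augeri, F. (2021). A transportation approach to the mean-field approximation. *Probab. Theory Related Fields* 180.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

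Blahut, R. E. (1974). Hypothesis testing and information theory. *IEEE Trans. Inform. Theory* 20.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization. *J. Optim. Theory Appl.* 148.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Cochran, A. L., Yuan, S. and Rathouz, P. J. (2025). General measures of effect size to calculate power and sample size for Wald tests with generalized linear models. arXiv:2506.22324.

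Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

Forré, P. (2026). The type-II error of test supermartingales: e-power versus the Chernoff–Stein exponent. arXiv:2609.27765.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.

Gatsonis, C. and Sampson, A. R. (1989). Multiple correlation: exact power and sample size calculations. *Psychol. Bull.* 106.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lyles, R. H., Lin, H.-M. and Williamson, J. M. (2007). A practical approach to computing power for generalized linear models with nominal, count, or ordinal responses. *Stat. Med.* 26.

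Pensia, A., Jog, V. and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. *COLT*.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Self, S. G. and Mauritsen, R. H. (1988). Power/sample size calculations for generalized linear models. *Biometrics* 44.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. *Inform. Control* 10.

Tomamichel, M. and Hayashi, M. (2018). Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. *IEEE Trans. Inform. Theory* 64.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* 24.

Whittemore, A. S. (1981). Sample size for logistic regression with small response probability. *J. Amer. Statist. Assoc.* 76.

Yuan, S., Cochran, A. and Rathouz, P. (2026). Robust power and sample size calculations in quasi-likelihood models: methods and practice. arXiv:2603.00734.
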